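# Motifs Without Ground Truth: Sparse Local Bottlenecks Are Identifiable for Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse and local intermediate layer, trained only end-to-end, is known to recover the spatial concepts, or *motifs*, that generated the data. That guarantee presupposes that such motifs exist, determine the label, never come close to each other, and have a known density. We show that motif locations are identifiable without any of these suppositions. Let the input be stationary and mixing, and let the label be arbitrary. We prove that two near-optimal sparse local encoders must fire in the same places, unless near-optimal encoders already disagree about how *often* to fire. Consequently, for every label whose entropy is small compared with the size of the input, motif locations are identifiable at most sparsity penalties and most receptive field sizes. The model need not fit the label well. We also prove that optimal motifs are nested as sparsity is annealed, and that finitely many ablations of an accurate model can certify that its channels are identifiable.

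## 1 Introduction

An interpretation of a hidden layer tells us about the task only if another, equally good model would have learned the same layer. Concept bottleneck models (Koh et al., 2020) secure this by supervising the layer. Without supervision, many different sets of concepts can support the same predictions (Bortolotti et al., 2025).

Gupta, Bastani and Solar-Lezama (2026) showed that locality and extreme sparsity can replace supervision. Their Motif Identifiability Theorem assumes that well-separated motifs are planted in a background and determine the label. Under a necessity condition, any local encoder with exactly the true density and low end-to-end error recovers them. As they point out, these assumptions fail for RNA splicing, the problem that motivated the work (Gupta et al., 2024). The theorem also says nothing about the other densities through which their SPARLING algorithm anneals.

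In scientific applications, one rarely knows that a sparse mechanism exists at all. As a running example, let $x$ be a random RNA sequence and let $y$ be the measured outcome of splicing it. The outcome may depend on overlapping binding sites, global folding and chance. Two laboratories train sparse local models, and each explains only part of $y$. Must the two models highlight the same sites? We prove that, outside a small set of hyperparameters, near-optimal models must, however $y$ depends on $x$.

Our key insight is that *extreme sparsity makes the cross-entropy loss submodular*. Rare local events in a mixing input are nearly independent once adjacent events are grouped together. Independent observations can complement each other in predicting a label, but they cannot substitute for each other. So if two encoders are near-optimal, then so are the encoder that fires where both do and the encoder that fires where either does. These two fire equally often only if the original encoders agree.

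**Contributions.** We give three results. First, we prove the Agnostic Motif Identifiability Theorem (Theorem 1 and Corollary 1), which assumes no ground truth and no bound on the loss. Second, we prove that raising the sparsity penalty only removes motifs (Theorem 2). Third, we identify channels as well as locations, under a condition on the ablations of one model (Theorem 3). When a true mechanism exists, this gives recovery with noisy labels and overlapping motifs.

**Related work.** The closest result is that of Gupta et al. (2026). Bortolotti et al. (2025) identify concepts at exact likelihood optima, given ground-truth concepts that determine the label. Nelson et al. (2026) distinguish agreement across training runs from recovery of a true latent variable, and prove the former when the outputs are identifiable and the head is bi-Lipschitz. Our head is unrestricted. For selecting a fixed subset of independent features, Chan et al. (2016) observed that mutual information is supermodular, so that penalized optima form a lattice. They leave dependent features open. Our encoders choose their features separately for each input, from overlapping windows and with no shared dictionary, so both the lattice operations and the independence must be constructed. Appendix A has further discussion.

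## 2 Preliminaries

The input $x$ is indexed by the torus $\mathbb T=(\mathbb Z/\ell\mathbb Z)^d$, which has $N$ sites. Distances are in the sup norm, and $Q_j=\{i:|i|\le j\}$. Pixels may be discrete or real vectors. The label $y$ is any finite-valued random variable jointly distributed with $x$. It may be noisy, depend on absolute positions, or be an entire sequence.

Entropies are in nats, $h_2$ is the binary entropy, and $C$ denotes an absolute constant that may change between occurrences.

**Locality.** An *encoder* of radius $r\ge1$ with $n$ channels is a map
$$g(x)[i]=g_l(x[i+Q_r])\in\{0,1,\dots,n\},$$
where $g_l$ is any measurable function. A nonzero entry is a *spike*, and its value is its channel. Multi-hot layers are covered by using one channel for each nonzero vector. We also write $g$ for the random variable $g(x)$. We set $v=(100r)^d$ and assume $\ell>100r$.

**Sparsity.** The density of $g$ is $\delta(g)=P(g[0]\ne0)$, and its expected number of spikes is $\#(g)=N\delta(g)$. The cross-entropy of the best head on top of $g$ is $L(g)=H(y\mid g)$. Charging a price of $\lambda>0$ per spike gives the objective
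$$J_\lambda(g)=L(g)+\lambda\,\#(g).$$

## 3 Agnostic Motif Identifiability Theorem

### 3.1 Theorem Statement

Suppose that $x$ satisfies $(r,\psi)$-MIXING, defined in Section 3.3. Independent, identically distributed pixels satisfy it with $\psi=0$. Fix $n$ and $0<\delta\le1/v$. Let $\mathcal G$ be the class of encoders with radius $r$, at most $n$ channels and density at most $\delta/2$. Our bounds contain the *leakage*
$$\eta=N\delta\,\big(\psi+v\delta\ln(n/\delta)\big).$$
Here $N\delta$ is the spike budget of two encoders. The leakage per spike does not depend on $N$, and it vanishes as $\delta,\psi\to0$.

Let $\Phi(\lambda)$ be the infimum of $J_\lambda$ over all encoders of radius $19r$, with any density and any finite number of channels. An encoder of radius at most $19r$ is *$\gamma$-optimal at $\lambda$* if $J_\lambda(g)\le\Phi(\lambda)+\gamma$. Define
$$\Delta_\lambda(\gamma)=\sup\{|\#(g)-\#(g')| : g,g'\text{ are }\gamma\text{-optimal at }\lambda\}.$$
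The function $\Phi$ is concave and nondecreasing. Its right derivative $K(\lambda)$ is the optimal number of spikes at price $\lambda$, and is nonincreasing.

The motif error $\mathcal E_m(g_1,g_2)$, defined in Section 3.2, is the expected number of spikes of either encoder that lack a unique nearby partner in the other.

**Theorem 1 (Agnostic Motif Identifiability).** *Let $y$ be any label, let $g_1,g_2\in\mathcal G$ be $\gamma$-optimal at $\lambda$, and put $\gamma'=2\gamma+C\eta$. Then for every $0<t<\lambda$,*
$$\mathcal E_m(g_1,g_2)\;\le\;\Delta_\lambda(\gamma')+\frac{3\gamma'}{\lambda}\;\le\;K(\lambda-t)-K(\lambda+t)+\frac{5\gamma'}{t}.\tag{1}$$

Any two encoders satisfy $\mathcal E_m(g,g')\ge|\#(g)-\#(g')|$, so an ambiguous spike count always prevents identifiability. The theorem says that it is the only obstruction. This obstruction is rare, because a monotone function cannot drop steeply at many prices.

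Theorem 1 asks $g_1$ and $g_2$ to compete with encoders of larger radius. Enlarging the radius can help substantially at only a few scales, so this requirement can be removed.

**Corollary 1 (Every label, most hyperparameters).** *Let pixels lie in a finite alphabet $\Sigma$, and let $y$ be any label with $I(x;y)>0$. Fix $\Lambda>0$ and integers $m,r_0\ge1$. Put*
$$K_0=I(x;y)/\Lambda,\qquad \delta=4K_0/N,\qquad r_k=19^kr_0,\qquad v_k=(100r_k)^d.$$
*Suppose that $\delta\le1$ and that, for each $0\le k<m$, we have $\ell>100r_k$ and $x$ satisfies $(r_k,\psi_k)$-MIXING with*
$$\psi_k+v_k^2\,\delta\ln(|\Sigma|/\delta)\le\min(1,\Lambda/m).$$
*Consider the encoders of radius $r_k$ whose objective $J_\lambda$ is within $I(x;y)/m$ of the best at that same radius. Let $D_k(\lambda)$ be the largest motif error, at scale $r_k$, between two of them. Then*
$$\frac1m\sum_{k<m}\frac1\Lambda\int_\Lambda^{2\Lambda}D_k(\lambda)\,d\lambda\;\le\;\frac{CK_0}{\sqrt m}.$$

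Here $K_0$ is the number of spikes that the label can pay for at price $\Lambda$. Sparsity is not a separate hypothesis, since the penalty enforces it.

For i.i.d. pixels and fixed $\Lambda,d,\Sigma$, one can take $m$ of order $\ln\big(N/(1+H(y))\big)$. So whenever $H(y)=o(N)$, the motif error is $o(K_0)$ for all but a vanishing fraction of the pairs $(k,\lambda)$. For classification with a fixed number of classes, $K_0=O(1)$. The spikes of two near-optimal encoders are then in exact one-to-one correspondence on all but a vanishing fraction of inputs.

### 3.2 Error Metrics

A spike of $g_1$ at $i$ and a spike of $g_2$ at $j$ are *partners* if $|i-j|\le6r$ and no other spike of either encoder lies within $12r$ of $i$ or $j$. Let $\mu$ be the expected number of partner pairs. Then
$$\mathcal E_m(g_1,g_2)=\#(g_1)+\#(g_2)-2\mu .$$
This counts missing, spurious and duplicated spikes.

To compare channels, take a map $\tau$ from the channels of $g_2$ to those of $g_1$. We define $\mathcal E_\tau$ in the same way, but count a pair only if $\tau$ sends its $g_2$-channel to its $g_1$-channel.

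The ratio $\mathcal E_\tau/\max(\#(g_1),\#(g_2))$ bounds the motif error of Gupta et al. (2026), once their cell radius $2r$ is enlarged to $6r$. For independent pixels, the expected number of partner pairs at distance above $2r$ is at most $\eta$, so the enlargement is immaterial.

### 3.3 Assumptions

There is one assumption, and it does not involve the label.

**$(r,\psi)$-MIXING.** The law of $x$ is translation invariant, and $0\le\psi\le1$. For every $j\le19r$, every event $E$ determined by $x[Q_j]$, and every event $F$ determined by $x[\mathbb T\setminus Q_{j+r}]$,
$$P(E\cap F)\le(1+\psi)P(E)P(F).$$

This holds with $\psi=0$ if each pixel is a fixed function of i.i.d. latent variables within distance $r/2$. An example is a collection of small objects scattered independently over noise, with overlap and occlusion allowed.

It also holds, for large $r$, for cyclic Markov and hidden Markov chains with a finite primitive transition matrix. There $\psi$ is exponentially small in $r$, because two arcs interact only through entries of the $(r+1)$st power of that matrix. Appendix D shows what goes wrong without mixing.

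### 3.4 Proof Sketch

The proof is in Appendix B. We overlay the two encoders and group their spikes into small isolated clusters. The *join* emits one spike for every cluster. The *meet* emits one spike for every cluster to which both encoders contribute. Together they use no more spikes than $g_1$ and $g_2$.

We show that the clusters are independent up to $C\eta$ nats, and deduce that
$$L(\text{meet})+L(\text{join})\le L(g_1)+L(g_2)+C\eta$$
for every label. Hence the meet and the join are both near-optimal. Their spike counts differ by the number of clusters in which only one encoder fires.

## 4 Annealing and Ablation

We keep the setting of Theorem 1.

**Annealing.** SPARLING lowers its density gradually. This could be a poor strategy if the best very sparse model used motifs that the best denser model ignores. That does not happen, and here there are no exceptional prices.

**Theorem 2 (Nesting).** *Let $\lambda_1<\lambda_2$, let $g_j\in\mathcal G$ be $\gamma$-optimal at $\lambda_j$, and put $\gamma'=2\gamma+C\eta$. The expected number of spikes of $g_2$ without a partner in $g_1$ is at most*
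$$\frac{\gamma'}{\min(\lambda_1,\lambda_2-\lambda_1)}.$$

**Ablation.** Identifying channels requires a further condition, since any channel can be split arbitrarily at no cost. Call a spike of $g$ *isolated* if no other spike of $g$ lies within $12r$ of it. Let $\delta_a$ be the density of isolated spikes of channel $a$, and let $c(g)$ be the expected number of spikes that are not isolated. We use two kinds of ablation, each with a weight $w$.

- *Deletion of $a$.* Erase the isolated spikes of channel $a$. The weight is $w=h_2(\delta_a)$.
- *Merger of $a\ne b$ at offset $o\in Q_{12r}$.* Move each isolated spike of channel $b$ by $o$. Then put these spikes and the isolated spikes of channel $a$ into one new channel. The weight is $w=(\delta_a+\delta_b)\,h_2\big(\delta_a/(\delta_a+\delta_b)\big)$, or zero if both densities vanish.

Roughly, $Nw$ is the entropy that the ablation destroys. We say that $g$ is **$\alpha$-IRREDUCIBLE**, for $0<\alpha\le1$, if every ablation $\tilde g$ satisfies $L(\tilde g)-L(g)\ge\alpha Nw$.

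**Theorem 3 (Channels).** *Let $g_1,g_2\in\mathcal G$, let $g_1$ be $\alpha$-IRREDUCIBLE, and put $\Gamma=I(y;g_1\mid g_2)+I(y;g_2\mid g_1)$. Then for some channel map $\tau$,*
$$\mathcal E_\tau(g_1,g_2)\le\frac{Cn^2v}{\alpha}(\Gamma+\eta)+4c(g_1)+3\big(\#(g_2)-\#(g_1)\big)_+ .\tag{2}$$
*In particular:*

*(a) If both losses are at most $H(y\mid x)+\epsilon$ and $\#(g_2)\le\#(g_1)$, then*
$$\mathcal E_\tau\le \frac{Cn^2v}{\alpha}(\epsilon+\eta)+4c(g_1).$$

*(b) If both encoders are $\gamma$-optimal at $\lambda$, then, with $\mathcal E_m$ bounded by Theorem 1,*
$$\mathcal E_\tau\le \frac{Cn^2v}{\alpha}(\gamma+\lambda\mathcal E_m+\eta)+7\mathcal E_m .$$

Part (a) has two readings. If $g_1$ is a true mechanism, it is a recovery theorem that allows label noise and needs no planted model. If $g_1$ is an accurate trained model, it is a certificate. Optimally refitting the head after at most $n+n^2v$ ablations determines $\alpha$, and this one number constrains every accurate encoder in $\mathcal G$ that is at least as sparse.

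**Overlapping motifs.** Chance overlaps contribute only an $O(v\delta)$ fraction of the spike budget to $c(g_1)$. Systematic overlaps, such as runs of a self-overlapping RNA word, are different. One spike can report the whole group more cheaply, so the group is the identifiable unit. In this case we apply Theorem 3, at radius $19r$, to the join of the true encoder $g^*$ with itself. This has one spike per cluster and loss at most $L(g^*)+C\eta$.

For example, let $g^*$ mark $n$ words of length $2r+1$ in a uniformly random sequence. A cluster is determined by the first and last spike in each third of its span, so the join has at most $(Cnr)^6$ channels. For fixed $n$, the density is exponentially small in $r$. The leakage and overlap terms in (a), apart from the factor $1/\alpha$, are therefore an exponentially small fraction of the spike count.

## 5 Conclusion

On mixing inputs, sparsity and locality make motif locations identifiable whether or not the label was generated from motifs. The optimal motifs form a nested family, and they are ambiguous only where their number is.

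The results have limits. They concern population cross-entropy and do not show that gradient descent finds a near-optimal encoder. Theorem 1 is informative when the price per spike exceeds the leakage per spike, and we have not optimized constants. Finally, MIXING excludes globally arranged scenes such as DIGITCIRCLE, the running example of Gupta et al. (2026), so their theorem is not a special case of ours.

## Appendix A. Additional Related Work

**Sparse representations.** Peng et al. (2026) prove that sparse dictionaries of increasing size recover a growing prefix of features, a conclusion similar in spirit to Theorem 2. They postulate an underlying sparse linear dictionary. Zhou and Klindt (2026) give conditions under which supervised learning recovers latent variables, also starting from a latent model.

**Techniques.** Deducing nested optima from submodularity is the argument of Topkis (1978). Grouping adjacent rare events is the declumping device of Poisson approximation (Arratia et al., 1989). Kontoyiannis et al. (2005) measure the dependence of rare events by total correlation, the quantity bounded in Lemma 2. Lemma 4 is a quantitative double Markov property of the kind studied by Makarychev et al. (2002). Its proof combines tensorization in the tradition of Ahlswede and Gács (1976) with a known Hellinger bound for binary-input channels (see Ordentlich and Polyanskiy, 2022), which we reprove.

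## Appendix B. Proof of the Agnostic Motif Identifiability Theorem

### B.1 Clusters

Fix $g_1,g_2\in\mathcal G$. A site is *active* if either encoder has a spike there, which happens with probability at most $\delta$. MIXING with $j=r$ gives
$$P(i\text{ and }i'\text{ are active})\le2\delta^2\qquad\text{whenever }|i-i'|>3r.\tag{3}$$

A *cluster* is a nonempty set of active sites that has diameter at most $6r$ and no other active site within distance $12r$. Distinct clusters are more than $12r$ apart. The *type* of a cluster is its pattern of values $(g_1[i],g_2[i])$ up to translation. Its *anchor* is its lexicographically first site, after lifting it to $\mathbb Z^d$. Partner pairs are exactly the clusters consisting of one spike of each encoder.

An active site in no cluster is *stray*. Suppose that $i$ is active and that no active site lies at a distance in $(3r,15r]$ from it. Then the active sites in $i+Q_{3r}$ form a cluster. So (3) gives
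$$P(i\text{ is stray})\le2v\delta^2.\tag{4}$$

Let $S[i]=(g_1[i],g_2[i])$ if $i$ is stray, and $S[i]=0$ otherwise. Let $Z[i]$ be the type of the cluster anchored at $i$, or $0$ if there is none. The pairs $(Z,S)$ and $(g_1,g_2)$ determine each other.

Split $Z$ into three fields. The field $U$ keeps the clusters with spikes of $g_1$ only, $V$ keeps those with spikes of $g_2$ only, and $W$ keeps those with spikes of both. We call $Z$ the *join* and $W$ the *meet*. Their values at $i$ depend only on the spikes in $i+Q_{18r}$, so both are encoders of radius $19r$.

For a field $Z$, write $\mathrm{TC}(Z)=\sum_iH(Z[i])-H(Z)$. We repeatedly use the inequality
$$H(y\mid X,S)\ge H(y\mid X)-H(S).\tag{5}$$

### B.2 Lemmas

**Lemma 1 (Entropy of rare events).**

*(a) Suppose that $k$ random variables each have at most $b$ nonzero values, and that their probabilities of being nonzero sum to at most $\rho\le k$. Then their joint entropy is at most $\rho\ln(ekb/\rho)$.*

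*(b) Suppose that finite-valued $X$ and $T$ are never both nonzero. If $a=P(X\ne0)\le1/2$ and $q=P(T\ne0)$, then $I(X;T)\le2q\,h_2(a)$.*

*Proof.* (a) A variable that is nonzero with probability $p$ has entropy at most $p\ln(eb/p)$. This function is concave and increasing on $[0,1]$. Apply subadditivity and Jensen's inequality.

(b) We have $X=0$ whenever $T\ne0$, and conditioning on $T=0$ does not change the law of $X$ given $X\ne0$. Therefore
$$I(X;T)=h_2(a)-(1-q)\,h_2\!\Big(\frac a{1-q}\Big).$$
The subtracted term is concave in $q\in[0,1-a]$, with endpoint values $h_2(a)$ and $0$. Hence $I(X;T)\le q\,h_2(a)/(1-a)$. ∎

**Lemma 2 (Clusters are nearly independent).** $H(S)+\mathrm{TC}(Z)\le C\eta$.

*Proof.* A pair $(g_1[i],g_2[i])$ has at most $3n^2$ nonzero values. So (4) and Lemma 1(a) give $H(S)\le C\eta$.

Let $X=Z[0]$, $T=(Z[j])_{0<|j|\le39r}$ and $F=(Z[j])_{|j|>39r}$, and let $E$ be the event $T\ne0$. The chain rule and stationarity give $\mathrm{TC}(Z)\le N\,I(X;T,F)$. Since $X\mathbf 1_E$ and $X\mathbf 1_{E^c}$ together determine $X$,
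$$I(X;T,F)\le I(X;F)+H(X\mathbf 1_E)+I(X\mathbf 1_{E^c};T\mid F).$$
We bound each term by $C\eta/N$.

*First term.* The variable $X$ depends on $x[Q_{19r}]$, and $F$ depends on $x$ outside $Q_{20r}$. For any event $G$ determined by $X$, MIXING gives $P(G\mid F)\le(1+\psi)P(G)$. Hence $\operatorname{Var}P(G\mid F)\le\psi P(G)^2$.

Put $a=P(X\ne0)\le\delta$. Apply the variance bound to $\{X=s\}$ for each $s\ne0$, and to $\{X\ne0\}$. Bounding relative entropy by $\chi^2$-divergence gives
$$I(X;F)\le\sum_s\frac{\operatorname{Var}P(X=s\mid F)}{P(X=s)}\le\psi a+\frac{\psi a^2}{1-a}\le2\psi\delta.$$

*Second term.* For $j\in Q_{6r}$, let $X_j=(g_1[j],g_2[j])$ if $E$ holds and $j$ belongs to a cluster anchored at $0$. Otherwise let $X_j=0$. These variables determine $X\mathbf 1_E$, and there are at most $v$ of them.

Translate the event $\{X_j\ne0\}$ by $-j$. The translated events are disjoint, because site $0$ lies in at most one cluster. Each implies that $0$ is active and that some site at a distance in $(12r,45r]$ is active. By (3), $\sum_jP(X_j\ne0)\le2v\delta^2$. Lemma 1(a) now gives $H(X\mathbf 1_E)\le Cv\delta^2\ln(n/\delta)$.

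*Third term.* The variables $X\mathbf 1_{E^c}$ and $T$ are never both nonzero, and $P(X\ne0\mid F)\le2\delta$. Apply Lemma 1(b) conditionally on $F$ and average. The term is at most $2P(E)h_2(2\delta)\le2v\delta\,h_2(2\delta)$. ∎

Define
$$\sigma=\#(Z)-\#(W),\qquad \xi=\#(g_1)+\#(g_2)-\#(Z)-\#(W).$$

**Lemma 3 (Submodularity).** *For every label,*
$$L(Z)+L(W)\le L(g_1)+L(g_2)+C\eta.\tag{6}$$
*Moreover, $\xi\ge\#(W)-\mu\ge0$ and $\sigma\le\mathcal E_m(g_1,g_2)\le\sigma+3\xi$.*

*Proof.* The triple $(U,W,S)$ determines $g_1$, and $(V,W,S)$ determines $g_2$. By (5),
$$L(g_1)+L(g_2)\ge H(y\mid U,W)+H(y\mid V,W)-2H(S).$$
The chain rule gives $I(y;V\mid W)\le I(U;V\mid W)+I(y;V\mid U,W)$. This rearranges to
$$H(y\mid U,W)+H(y\mid V,W)\ge L(Z)+L(W)-I(U;V\mid W).$$
By subadditivity of entropy,
$$I(U;V\mid W)\le H(U)+H(V,W)-H(Z)\le\mathrm{TC}(Z)+N\,I\big(U[0];V[0],W[0]\big).$$
Lemma 1(b) bounds the last term by $2N\delta h_2(\delta)$. Together with Lemma 2, this proves (6).

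The counting claims follow by summing the contributions below and taking expectations.

| Object | $\sigma$ | $\xi$ | $\#(W)-\mu$ | $\mathcal E_m$ |
|---|---|---|---|---|
| Stray spike | 0 | 1 | 0 | 1 |
| Cluster of $k\ge1$ spikes from one encoder | 1 | $k-1$ | 0 | $k$ |
| Partner pair | 0 | 0 | 0 | 0 |
| Cluster of $k\ge3$ spikes from both encoders | 0 | $k-2$ | 1 | $k$ |

∎

### B.3 Main Proof

**Proof of Theorem 1.** By (6),
$$J_\lambda(Z)+J_\lambda(W)+\lambda\xi\le J_\lambda(g_1)+J_\lambda(g_2)+C\eta\le2\Phi(\lambda)+\gamma'.$$
Both $J_\lambda(Z)$ and $J_\lambda(W)$ are at least $\Phi(\lambda)$. So $Z$ and $W$ are $\gamma'$-optimal, and $\xi\le\gamma'/\lambda$. In particular $\sigma\le\Delta_\lambda(\gamma')$, and Lemma 3 gives the first inequality in (1).

Now let $g$ be any $\gamma'$-optimal encoder. Evaluating it at the prices $\lambda\pm t$ gives
$$\Phi(\lambda\pm t)\le\Phi(\lambda)+\gamma'\pm t\,\#(g).$$
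Concavity gives $\Phi(\lambda+t)-\Phi(\lambda)\ge tK(\lambda+t)$ and $\Phi(\lambda)-\Phi(\lambda-t)\le tK(\lambda-t)$. Hence
$$K(\lambda+t)-\gamma'/t\le\#(g)\le K(\lambda-t)+\gamma'/t.$$
Since $t<\lambda$, the second inequality follows. ∎

**Proof of Corollary 1.** Write $\mathcal I=I(x;y)=\Lambda K_0$. Let $\Phi_k$ be the minimum of $J_\lambda$ at radius $r_k$. Comparison with the empty encoder gives
$$H(y)-\mathcal I\le\Phi_{k+1}(\lambda)\le\Phi_k(\lambda)\le H(y).$$
So the gaps $e_k(\lambda)=\Phi_k(\lambda)-\Phi_{k+1}(\lambda)$ sum to at most $\mathcal I$.

Let $\lambda\ge\Lambda$, and let $g$ be one of the encoders in the definition of $D_k(\lambda)$. Then $\lambda\#(g)\le2\mathcal I$, so $\delta(g)\le\delta/2$. It uses at most $|\Sigma|^{v_k}$ channels. The hypothesis therefore gives $v_k\delta\le1$ and $\eta\le4\mathcal I/m$.

Relative to radius $r_{k+1}$, the encoder $g$ is $(\mathcal I/m+e_k(\lambda))$-optimal. Theorem 1 yields
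$$D_k(\lambda)\le K(\lambda-t)-K(\lambda+t)+\frac Ct\Big(\frac{\mathcal I}m+e_k(\lambda)\Big),$$
where $K$ is the right derivative of $\Phi_{k+1}$. By concavity, $0\le K(\lambda)\le\mathcal I/\lambda$. So for $t\le\Lambda/2$,
$$\frac1\Lambda\int_\Lambda^{2\Lambda}\big(K(\lambda-t)-K(\lambda+t)\big)\,d\lambda\le\frac1\Lambda\int_{\Lambda-t}^{\Lambda+t}K(\lambda)\,d\lambda\le\frac{4tK_0}\Lambda.$$
The average of $D_k(\lambda)$ is thus at most $4tK_0/\Lambda+C\mathcal I/(mt)$. Take $t=\Lambda/(2\sqrt m)$. ∎

**Proof of Theorem 2.** By (6) and the definition of $\xi$,
$$J_{\lambda_1}(Z)+J_{\lambda_2}(W)+\lambda_1\xi+(\lambda_2-\lambda_1)\big(\#(g_2)-\#(W)\big)\le\Phi(\lambda_1)+\Phi(\lambda_2)+\gamma'.$$
The last two terms on the left are nonnegative, and their sum is at most $\gamma'$. By Lemma 3, the expected number of spikes of $g_2$ without a partner is
$$\#(g_2)-\mu\le\big(\#(g_2)-\#(W)\big)+\xi,$$
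and the claim follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Lemmas

The first lemma says that if one example of channel $a$ can be confused with one example of channel $b$ at little cost, then the whole channels can be merged at little cost.

**Lemma 4 (Merging).** *Let $Z$ be a finite field of identically distributed, finite-valued letters. Let $A$ be obtained by applying a fixed map to each letter. Suppose that letters $s,s'$ have probability at least $\theta>0$ and are mapped to $a\ne b$. Let $B$ be $Z$ with $s$ and $s'$ identified, and let $M$ be $A$ with $a$ and $b$ identified. Put $w_0=H(A[0]\mid M[0])$. Then for every label,*
$$I(y;A\mid M)\le\frac{4w_0}\theta\Big(I(y;Z\mid A)+I(y;Z\mid B)+2\,\mathrm{TC}(Z)\Big).$$

*Proof.* Write $\mathrm{He}(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This is the square of a metric and is at most $\mathrm{KL}(P\|P')$.

*One bit.* Let $f(\pi)$ be the mutual information across a channel with output laws $P,P'$ and input probabilities $\pi,1-\pi$. By Cauchy–Schwarz,
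$$(\sqrt P+\sqrt{P'})^2\le\frac{\pi P+(1-\pi)P'}{\pi(1-\pi)}.$$
Therefore
$$-f''(\pi)=\sum\frac{(P-P')^2}{\pi P+(1-\pi)P'}\le\frac{\mathrm{He}(P,P')}{\pi(1-\pi)}=-\mathrm{He}(P,P')\,h_2''(\pi).$$
The function $f-\mathrm{He}(P,P')\,h_2$ is convex and vanishes at $0$ and $1$. So $f\le\mathrm{He}(P,P')\,h_2$.

*One site.* We write sites as subscripts. Let $u$ be any finite-valued variable. Let $P_a,P_b$ be its laws given $A_i=a$ and $A_i=b$. Let $P_s,P_{s'},P_*$ be its laws given $Z_i=s$, $Z_i=s'$ and $Z_i\in\{s,s'\}$. The previous step gives
$$I(u;A_i\mid M_i)\le w_0\,\mathrm{He}(P_a,P_b).$$
Keeping only the terms for $s$ and $s'$ in the conditional mutual informations gives
$$I(u;Z_i\mid A_i)\ge\theta\big(\mathrm{He}(P_s,P_a)+\mathrm{He}(P_{s'},P_b)\big),$$
$$I(u;Z_i\mid B_i)\ge\theta\big(\mathrm{He}(P_s,P_*)+\mathrm{He}(P_{s'},P_*)\big).$$
The triangle inequality along $P_a,P_s,P_*,P_{s'},P_b$ yields
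$$I(u;A_i\mid M_i)\le\frac{4w_0}\theta\big(I(u;Z_i\mid A_i)+I(u;Z_i\mid B_i)\big).\tag{7}$$

*All sites.* Order the sites and let $u_i=(y,Z_{<i},M_{>i})$. By the chain rule,
$$I(y;A\mid M)=\sum_iI(y;A_i\mid A_{<i},M)\le\sum_iI(u_i;A_i\mid M_i).$$
Let $X$ be either $A$ or $B$. In both cases $X_j$ determines $M_j$, so $(y,Z_{<i},X)$ determines $u_i$. Hence
$$H(Z\mid X,y)\le\sum_iH(Z_i\mid X_i,u_i).$$
Subadditivity also gives
$$H(Z\mid X)=H(Z)-H(X)\ge\sum_iH(Z_i\mid X_i)-\mathrm{TC}(Z).$$
Subtracting, $\sum_iI(u_i;Z_i\mid X_i)\le I(y;Z\mid X)+\mathrm{TC}(Z)$. Now sum (7) with $u=u_i$. ∎

We return to the join $Z$ of the two encoders in Theorem 3.

**Lemma 5 (False negatives and confusion).** *Suppose that one of the following holds.*

*(i) The type $s$ consists of a single spike of $g_1$, in channel $a$, and $s'=0$.*

*(ii) The types $s,s'$ are partner pairs with the same $g_2$-channel and with $g_1$-channels $a\ne b$.*

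*Then $\theta=\min\big(P(Z[0]=s),P(Z[0]=s')\big)$ satisfies $N\theta\le(4\Gamma+C\eta)/\alpha$.*

*Proof.* Assume $\theta>0$. In case (i), let $\tilde g$ be $g_1$ with channel $a$ deleted, and put $b=0$. In case (ii), let $o_1$ and $o_2$ be the positions of the $g_2$-spike relative to the $g_1$-spike in $s$ and $s'$. Let $\tilde g$ be the merger of $a$ and $b$ at offset $o=o_2-o_1$. In both cases, let $w$ be the weight of the ablation.

*Moving the anchors.* Anchor every cluster that contains a spike of $g_1$ at its first such spike. In case (ii), move this anchor by a further $o$ if the cluster has exactly one $g_1$-spike and its channel is $b$. Anchors stay distinct, because clusters are more than $12r$ apart and translation by $o$ is injective.

The displacement of an anchor depends only on the type. So the new field $Z'$ and the old field $Z$ determine each other. By stationarity they have the same one-site law, and hence $\mathrm{TC}(Z')=\mathrm{TC}(Z)$.

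*The three fields.* Map each type to its $g_1$-part, writing $0$ if that part is empty and naming a lone spike by its channel. Map the letter $0$ to $0$. Applied to $Z'$, this defines $A$, $B$ and $M$ as in Lemma 4. They have three properties.

1. $(A,S)$ determines $g_1$, because the position of a nonempty $g_1$-part relative to its anchor depends only on that part.
2. $(B,S)$ determines $g_2$, because $s$ and $s'$ have the same $g_2$-spikes relative to their anchors.
3. $(\tilde g,S)$ determines $M$. Indeed, stray sites are more than $12r$ from every cluster, so $S$ determines their contribution to $\tilde g$, which we remove. A $g_1$-spike in a cluster is isolated exactly when it is the only $g_1$-spike there. What remains of $\tilde g$ therefore consists of the unaltered $g_1$-parts, which are more than $12r$ apart, and, in case (ii), a spike of the new channel at each anchor with letter $a$ or $b$.

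*Applying Lemma 4.* Properties 1 and 3, with (5), give
$$\alpha Nw\le L(\tilde g)-L(g_1)\le I(y;A\mid M)+2H(S).$$
Since $(g_1,g_2)$ determines $Z'$, properties 1 and 2 give
$$I(y;Z'\mid A)+I(y;Z'\mid B)\le\Gamma+2H(S).$$

We also have $w_0\le w$ and $\theta\le w$. In case (i), this holds because $w_0\le h_2(P(A[0]=a))\le h_2(\delta_a)$ and $\theta\le\delta_a\le h_2(\delta_a)$. In case (ii), it holds because $(p+q)h_2(p/(p+q))$ is increasing in $p$ and $q$ and is at least $\min(p,q)$.

Apply Lemma 4 and multiply by $\theta/w$ to obtain
$$\alpha N\theta\le4\big(\Gamma+2H(S)+2\,\mathrm{TC}(Z)\big)+2H(S).$$
Lemma 2 completes the proof. ∎

### C.2 Main Proof

Let $\beta=(4\Gamma+C\eta)/\alpha$ be the bound in Lemma 5.

**False negative case.** We have $P(Z[0]=0)\ge1-\delta>\delta$. So Lemma 5(i) shows that the expected number of clusters consisting of a single $g_1$-spike is at most $n\beta$. By (4), the expected number of stray $g_1$-spikes is at most $\eta$. Put $R=n\beta+\eta+c(g_1)$.

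Let $\nu$ be the expected number of clusters with exactly one $g_1$-spike and at least two $g_2$-spikes. Then
$$\#(g_1)\le\mu+\nu+R,\qquad\#(g_2)\ge\mu+2\nu.$$
Eliminating $\nu$ gives $\mu\ge2\#(g_1)-\#(g_2)-2R$. Hence
$$\mathcal E_m\le3\big(\#(g_2)-\#(g_1)\big)+4R.$$

**Confusion case.** For each channel of $g_2$, take the most frequent type of partner pair with that $g_2$-channel. Let $\tau$ send the channel to the $g_1$-channel of that type. By Lemma 5(ii), every type of partner pair that disagrees with $\tau$ has expected count at most $\beta$. There are at most $n^2v$ types of partner pair, so $\mathcal E_\tau\le\mathcal E_m+2n^2v\beta$. This proves (2).

**Consequences.** We have $\Gamma=L(g_1)+L(g_2)-2H(y\mid g_1,g_2)$. In (a), this is at most $2\epsilon$.

In (b), inequality (5) gives $H(y\mid g_1,g_2)\ge L(Z)-H(S)$. Comparing each $g_j$ with $Z$ gives $L(g_j)-L(Z)\le\gamma+\lambda(\#(Z)-\#(g_j))$. Hence
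$$\Gamma\le2\gamma+\lambda(\sigma-\xi)+2H(S)\le2\gamma+\lambda\mathcal E_m+C\eta.$$
Finally, $c(g_1)\le\mathcal E_m$, because a spike that is not isolated has no partner, and $\#(g_2)-\#(g_1)\le\mathcal E_m$. Substituting into (2) proves (b). ∎

## Appendix D. Counterexample Without Mixing

Stationarity, locality and sparsity alone do not suffice. Let $\ell$ be even, let $o=(\ell/2,0,\dots,0)$, and let $u$ be a field of independent Bernoulli variables with mean $\delta/2$. Set $x[i]=(u[i],u[i+o])$ and $y=u$. Let $g_1$ and $g_2$ output the first and second coordinates of $x$.

Both encoders have zero loss and the same number of spikes, so $\Gamma=0$. At most a $v\delta$ fraction of the spikes of $g_1$ are not isolated. By Lemma 1(a), $g_1$ is therefore $\tfrac12$-IRREDUCIBLE for small $\delta$. If the term $\psi$ were omitted from $\eta$, the right side of (2) would be $o(N\delta)$ as $\delta\to0$.

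However, a spike of $g_1$ has a spike of $g_2$ within $6r$ with probability at most $v\delta$. Hence $\mathcal E_m\ge(1-v\delta)N\delta$, and almost no spike has a partner. The input stores the same information in two distant places, which is the redundancy that MIXING excludes.
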